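# The Expected Missing Mass of a Function: Two Random Samples per Nat of Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Berend, Kontorovich and Zagdanski (2017) bounded the expected missing mass of a discrete distribution in terms of its entropy. The missing mass is the error of a learner who can only memorize. We show that it also governs the recovery of an arbitrary square-integrable function from its values at $t$ i.i.d. points. If the sampling density dominates $\sum_i p_i\varphi_i^2$, where $(\varphi_i)$ is an orthonormal basis and $p_i\ge0$, then one explicit linear rule recovers every $f$ with mean square error at most $2\sum_i\langle f,\varphi_i\rangle^2(1-p_i)^t$. In general, neither the factor 2 nor the exponent can be improved. It follows that an ellipsoid, or more generally a symmetric convex class of type 2, with $\varepsilon$-entropy $h$ can be recovered to accuracy $O(\varepsilon)$ from $2h$ i.i.d. points. The rate of two points per nat is optimal. We also treat noisy observations, and show that for random linear equations the discrete case is exactly the worst one.

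**Keywords:** missing mass; sampling recovery; metric entropy; Kaczmarz method; random design

## 1. Introduction

Let $\mathbf p=(p_1,p_2,\ldots)$ be a probability measure on $\mathbb N$, and let $X_1,\ldots,X_t$ be drawn independently from it. Suppose that we observe an unknown $f\in\ell_2$ at these points. If we memorize the observed values and guess 0 elsewhere, then our mean square error is

$$\sum_i f(i)^2(1-p_i)^t. \tag{1}$$

For $f(i)=\sqrt{p_i}$, this is the expectation of the *missing mass* $U_t$, the total probability of the unobserved points, whose study goes back to Good [1]. Berend and Kontorovich [2] bounded $\mathbb EU_t$ in terms of the size of the support. Berend, Kontorovich and Zagdanski [3] replaced the size by the entropy: if the entropy of $\mathbf p$ is at most $h$, then

$$\mathbb EU_t\le \frac{h}{H_{2t-1}},\qquad H_m=1+\frac12+\cdots+\frac1m. \tag{2}$$

On a continuous space, memorizing is useless, and one has to generalize from the observed points to the others. Let $(S,\mu)$ be a $\sigma$-finite measure space, let $L^2=L^2(\mu)$ be real, and draw $X_1,\ldots,X_t$ independently from a probability density $w$ with respect to $\mu$. A *rule* produces an estimate $\hat f$ of $f\in L^2$ from the pairs $(X_j,f(X_j))$, possibly using additional randomness. It is *linear* if $\hat f=\sum_jf(X_j)g_j$, where the random functions $g_j$ do not depend on $f$. For a compact class $F\subset L^2$, put

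$$\operatorname{err}_t(F)=\inf\ \sup_{f\in F}\ \big(\mathbb E\|f-\hat f\|^2\big)^{1/2},$$

where the infimum is over all densities and all linear rules.

Recovery from random points has been studied extensively; see the surveys [4,5]. The results closest to ours are the following.

1. Weighted least squares with i.i.d. points competes with the best approximation from a given $n$-dimensional space once $t$ is of order $n\ln n$ [6]. For an ellipsoid with semi-axes $i^{-a}$, this gives an error of order $(\ln t/t)^a$.
2. Krieg [7], refining a multilevel method of Wasilkowski and Woźniakowski [8], obtained the order $t^{-a}$, and analogous bounds for all regularly decreasing semi-axes. His points are independent, but in general their density changes from level to level.
3. Carefully constructed dependent samples compete with the best $n$-dimensional approximation already for $t=O(n)$ [9,10].

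We ask what an i.i.d. sample can achieve, with no regularity assumption. Does (1) remain a bound on the error when the indicators of points are replaced by an arbitrary orthonormal system? Does an entropy constraint control the error, as it does in (2)? We answer the first question affirmatively, up to a factor of 2, and the second for all classes of type 2.

Our rule is built from the randomized Kaczmarz step [11,12], and it passes from small spaces to larger ones, as in [7,8]. The new ingredient is to give each point of one i.i.d. sample a random level, and to process the points in the order of their levels. The resulting error recursion can be solved in closed form, and its solution is a missing mass.

## 2. Main Results

Let $\varphi_1,\varphi_2,\ldots$ be a finite or infinite orthonormal system in $L^2$, and let $p_1\ge p_2\ge\cdots>0$ satisfy

$$\sum_ip_i\varphi_i(x)^2\le w(x)\qquad\text{for almost all }x. \tag{3}$$

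In particular, $\sum_ip_i\le1$. Write $f_i=\langle f,\varphi_i\rangle$, let $f_\perp$ be the component of $f$ orthogonal to the system, and define $Af=\sum_ip_if_i\varphi_i$. We call

$$m_t(f)=\langle f,(I-A)^tf\rangle=\sum_if_i^2(1-p_i)^t+\|f_\perp\|^2$$

the *expected missing mass of $f$*. In the *discrete case*, where $\mu$ is the counting measure, $w=\mathbf p$ and $\varphi_i$ is the indicator of $i$, this is (1).

For $0<u<p_1$, put $k_u(x,y)=\sum_{i:\,p_i>u}\varphi_i(x)\varphi_i(y)$, which is a finite sum. Condition (3) says that $\int_0^{p_1}k_u(x,x)\,du\le w(x)$. The *sorted rule* is the following linear rule.

1. Independently for each $j$, give $X_j$ a level $L_j\in(0,p_1)$ with density $u\mapsto k_u(X_j,X_j)/w(X_j)$. With the remaining probability, discard $X_j$.
2. Start with $g=0$, and go through the retained points in decreasing order of level. At a point $X$ of level $u$, replace $g$ by
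$$g+\big(f(X)-g(X)\big)\frac{k_u(X,\cdot)}{k_u(X,X)}.$$
3. Return the final $g$ as $\hat f$.

**Theorem 1.** *Assume (3). For every $t\ge1$ and every $f\in L^2$, the sorted rule satisfies*

$$\mathbb E\|f-\hat f\|^2\le 2m_t(f)-(1-p_1)^t\|f\|^2.$$

*Equality holds if $\varphi_1\neq0$ almost everywhere.*

Thus the contribution of each coefficient decays at its own exponential rate, although every observation mixes all of the coefficients. The rule uses the $\varphi_i$, the $p_i$ and $w$, but no prior information on $f$.

The proof of (2) in [3] shows that $(1-p)^t\le\ln(1/p)/H_{2t-1}$ for $0<p\le1$. This gives the following counterpart of (2).

**Corollary 1.** *If $f_\perp=0$ and $\sum_if_i^2\ln(1/p_i)\le h$, then $\mathbb E\|f-\hat f\|^2\le2h/H_{2t-1}$.*

Theorem 1 cannot be substantially improved, even by non-linear rules.

**Proposition 1.**

*(i) In the discrete case, for every $\mathbf p$, every $t$, every rule and every $f$, there is an $f'$ with $|f'|=|f|$ on which the mean square error is at least $m_t(f')=m_t(f)$.*

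*(ii) There is a system satisfying (3) for which no rule has $\mathbb E\|f-\hat f\|^2\le Cm_1(f)$ for all $f$ with $t=1$ and $C<2$.*

We do not know the best constant when $t$ is large.

Next we let the density be chosen to suit a class $F$. Put

$$M_t(F)=\inf_A\ \sup_{f\in F}\ \langle f,(I-A)^tf\rangle,$$

where $A$ ranges over the positive semidefinite operators of finite rank and trace at most 1. This quantity depends only on the geometry of $F$. A *copy* of $F$ is its image under a linear isometry from its closed span into some $L^2$ space.

**Theorem 2.** *For every non-empty compact $F\subset L^2$ and every $t\ge1$,*

$$M_t(F)\le\sup_{F'\text{ a copy of }F}\operatorname{err}_t(F')^2\le2M_t(F).$$

Hence, within a factor of 2, $M_t(F)$ is the best bound on the squared error that can be deduced from the shape of $F$.

We now impose an entropy constraint. The *$\varepsilon$-entropy* $h_F(\varepsilon)$ is the natural logarithm of the least number of balls of radius $\varepsilon$ in $L^2$ that cover $F$. A symmetric convex set $F$, with gauge $\|\cdot\|_F$, is of *type 2 with constant $T$* if

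$$\mathbb E\Big\|\sum_jZ_jg_j\Big\|_F^2\le T^2\sum_j\|g_j\|_F^2$$

for all finite families $(g_j)$ in its span, where the $Z_j$ are independent standard Gaussians. Examples are ellipsoids, for which $T=1$, and the unit balls of the Sobolev spaces $W^k_q$ with $2\le q<\infty$. We write $\ln_+=\max(\ln,0)$.

**Theorem 3.** *Let $\varepsilon>0$ and $t\ge1$.*

*(i) Let $F$ be a compact centered ellipsoid with semi-axes $\sqrt{\sigma_i}$. If $t\ge2h_F(\varepsilon)$, or merely $t\ge\sum_i\ln_+(\sigma_i/\varepsilon^2)$, then $\operatorname{err}_t(F)\le\sqrt2\,\varepsilon$.*

*(ii) Let $F$ be compact, convex, symmetric and of type 2 with constant $T$. If $t\ge2h_F(\varepsilon)$, then $\operatorname{err}_t(F)\le7T\varepsilon$.*

*(iii) Let $f$ be a centered Gaussian element of $L^2$, independent of the sample, whose rate–distortion function at mean square distortion $\varepsilon^2$ equals $h$ nats. If $t\ge2h$, then some density and linear rule give $\mathbb E\|f-\hat f\|^2\le2\varepsilon^2$.*

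**Remark 1.** For semi-axes $i^{-a}$ with any $a>0$, part (i) and the inequality $\sum_i\ln_+(N/i)\le N$ give

$$\operatorname{err}_t(F)\le\sqrt2\,(2a)^a\,t^{-a}.$$

Thus i.i.d. points lose no logarithm. The corresponding constant in [7], for points that need not be identically distributed, is $2^{a\lceil2a+3\rceil+1}$.

Both the sample size and the dependence on $T$ are optimal.

**Proposition 2.** *The following hold for all densities and all rules, linear or not.*

*(i) For every $c<2$ and $C>0$, there are an ellipsoid $F$ and an $\varepsilon>0$ such that a root mean square error of at most $C\varepsilon$ on $F$ requires $t>c\,h_F(\varepsilon)$.*

*(ii) For arbitrarily large $T$, there are $F$, $\varepsilon$ and $t$ as in Theorem 3(ii) for which the worst root mean square error on $F$ is at least $T\varepsilon/32$.*

The method extends to noisy data. Let $\mu$ be a probability measure and $w=1$. We observe i.i.d. copies of $(X,Y)$, where $Y=f(X)+\xi$. We assume only that

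$$\mathbb E[\xi\varphi_i(X)]=0,\qquad v_i=\mathbb E[\xi^2\varphi_i(X)^2]<\infty\qquad\text{for all }i.$$

In particular, $\xi$ may depend on $X$ and may include a modeling error.

**Theorem 4.** *Assume (3). Let $0<\alpha\le1$, $0<\delta<1$ and $\gamma=4\alpha(1-\delta)/(1+\alpha)^2$. For every $t\ge1$ there is a rule, linear in the responses, such that for all $f$ and $\xi$ as above,*

$$\mathbb E\|f-\hat f\|^2\le(1+\alpha)\langle f,(I-\gamma A)^tf\rangle+\frac{(1+\alpha)^2}{\delta}\sum_iv_i\min\Big(p_i,\frac1t\Big).$$

For a fixed finite system and $f_\perp=0$, the choice $\alpha=1-\delta=t^{-1/3}$ gives the bound $(\sum_iv_i+o(1))/t$, which matches the asymptotic variance of least squares. Coefficient-wise bounds are known for stochastic gradient descent under fourth-moment assumptions [13]. That method does not need to know the eigenfunctions, but its bounds contain a term proportional to the signal that decays only polynomially.

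Our last result shows that the factor 2 disappears when the error is measured on the parameter of a linear model. Let $X$ be a random vector in $\mathbb R^n$, of known law, with $|X|\le1$ and $\mathbb E XX^{\mathsf T}=\operatorname{diag}(p_1,\ldots,p_n)$. We observe $t$ i.i.d. copies of $(X,Y)$, where

$$Y=\langle\theta,X\rangle+\xi,\qquad\mathbb E[\xi\mid X]=0,\qquad\mathbb E[\xi^2\mid X]\le s^2.$$

In the discrete design, $X$ is the $i$-th unit vector with probability $p_i$, and otherwise 0. Coordinate $i$ is then observed $N_i\sim\operatorname{Bin}(t,p_i)$ times, and one may estimate $\theta_i$ by a multiple $c_i(N_i)$ of the sum of the corresponding responses. The risk of any such estimator can be matched in every other design.

**Theorem 5.** *For every such law of $X$ and all functions $c_i:\{0,\ldots,t\}\to\mathbb R$, there is an estimator $\hat\theta$, linear in the responses, such that for all $\theta$ and $s$,*

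$$\mathbb E|\hat\theta-\theta|^2\le\sum_{i=1}^n\mathbb E\Big[\big(1-N_ic_i(N_i)\big)^2\theta_i^2+s^2N_ic_i(N_i)^2\Big].$$

*In particular, without noise one can achieve $\mathbb E|\hat\theta-\theta|^2\le\sum_i\theta_i^2(1-p_i)^t$ for all $\theta$.*

The classical bound for the randomized Kaczmarz method is $(1-\min_ip_i)^t|\theta|^2$ [11], and the separate rates $(1-p_i)^t$ are known for the mean of its error [14]. Unlike the previous rules, the estimator of Theorem 5 is obtained by a non-constructive argument.

## 3. Proofs

Throughout, $P_u$ is the orthogonal projection with kernel $k_u$, and $d(u)\ge1$ is its rank. The range of $P_u$ grows as $u$ decreases.

**Proof of Theorem 1.** On the event that $X_j$ is retained, the pair $(L_j,X_j)$ has the law $k_u(x,x)\,du\,d\mu(x)$. Hence $L_j$ has density $d(u)$ on $(0,p_1)$, and given $L_j=u$, the point $X_j$ has density $k_u(x,x)/d(u)$.

Condition on the set of retained indices and on their levels, which are almost surely distinct. The order of processing is now fixed, and the points are still independent.

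Consider a step with point $X$ and level $u$, and write $d=d(u)$. Let $r=f-g$ be the residual before the step and $r'$ the residual after it. Since $\langle r,k_u(X,\cdot)\rangle=(P_ur)(X)$ and $\|k_u(X,\cdot)\|^2=k_u(X,X)$,

$$\|r'\|^2=\|r\|^2-\frac{2r(X)(P_ur)(X)}{k_u(X,X)}+\frac{r(X)^2}{k_u(X,X)}.$$

The point $X$ is independent of $r$, and $P_ur$ vanishes wherever $k_u(x,x)=0$. Averaging over $X$ therefore gives

$$\mathbb E_X\|r'\|^2=\|r\|^2-\frac2d\|P_ur\|^2+\frac1d\int_{\{k_u(x,x)>0\}}r^2\,d\mu. \tag{4}$$

All earlier steps had higher levels, so $g$ lies in the range of $P_u$. Consequently,

$$\|P_ur\|^2=\|r\|^2-\|(I-P_u)f\|^2. \tag{5}$$

Let $y$ and $y'$ be the expectations of $\|r\|^2$ and $\|r'\|^2$ given the levels. By (4) and (5),

$$y'\le\Big(1-\frac1d\Big)y+\frac2d\|(I-P_u)f\|^2, \tag{6}$$

with equality if $\varphi_1\ne0$ almost everywhere.

Define

$$B=\prod_j\Big(I-\frac{P_{L_j}}{d(L_j)}\Big),\qquad b=\prod_j\Big(1-\frac1{d(L_j)}\Big),$$

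where the products run over the points processed so far. The earlier projections have ranges inside that of $P_u$, so $B(I-P_u)=I-P_u$. The current step thus changes $B$ and $b$ into

$$B'=\Big(1-\frac1d\Big)B+\frac1d(I-P_u),\qquad b'=\Big(1-\frac1d\Big)b. \tag{7}$$

It follows that $2\langle f,Bf\rangle-b\|f\|^2$ satisfies the recursion (6) with equality. Its initial value is $\|f\|^2$, as is that of $y$. Since $1-1/d\ge0$, induction gives

$$\mathbb E\big[\|f-\hat f\|^2\mid\text{levels}\big]\le2\langle f,Bf\rangle-b\|f\|^2, \tag{8}$$

where the products now run over all retained points.

The factors of $B$ commute, so we may return them to their original order. Assigning the factor $I$ to each discarded point makes $B$ a product of $t$ i.i.d. operators. Each of them fixes $f_\perp$ and multiplies $\varphi_i$ by a random number with mean

$$1-\int_0^{p_i}\frac1{d(u)}\,d(u)\,du=1-p_i.$$

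Hence $\mathbb E\langle f,Bf\rangle=m_t(f)$. Likewise, $\mathbb Eb=(1-p_1)^t$. Taking expectations in (8) proves the inequality. If (6) is always an equality, then so is (8). □

**Proof of Proposition 1.** (i) Multiply the values of $f$ by independent uniform signs. Given the observations, the sign at an unobserved point $i$ is still uniform, so the mean square error at $i$ is at least $f(i)^2$. The error averaged over the signs is therefore at least (1), and some choice of signs does at least as badly.

(ii) Let $\mu$ be the uniform probability measure on two points, and let $w=1$. Take the single function $\varphi_1=1$, with $p_1=1$. Then $m_1(f)=\operatorname{Var}f$. A rule with error at most $Cm_1(f)$ makes no error on constants, so on observing any value it must return the constant function with that value. Its error is then $\mathbb E\|f-f(X_1)\|^2=2\operatorname{Var}f$. □

The proofs of Theorems 2 and 3 use a least favorable prior. For a finitely supported probability measure $\nu$ on $F$, let $K_\nu$ be the operator $g\mapsto\sum_f\nu(f)\langle f,g\rangle f$.

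**Lemma 1.** *Let $F$ be non-empty and compact, and let $\kappa>0$. There is a finitely supported probability measure $\nu$ on $F$ such that the non-zero eigenvalues $\sigma_i$ of $K_\nu$ satisfy*

$$\sum_i\sigma_i(1-p_i)^t\ge M_t(F)-\kappa\qquad\text{whenever }p_i\ge0,\ \sum_ip_i\le1.$$

**Proof of Lemma 1.** The forms $\langle f,Wf\rangle$ with $0\preceq W\preceq I$ are uniformly Lipschitz on $F$. Hence there is a finite $F_0\subset F$ such that the supremum of each of them over $F$ exceeds its maximum over $F_0$ by at most $\kappa$. On the span of $F_0$, consider the set of operators

$$\mathcal W=\{(I-A)^t:A\succeq0,\ \operatorname{tr}A\le1\}=\{W:0\preceq W\preceq I,\ \operatorname{tr}(I-W^{1/t})\le1\}.$$

It is compact, and it is convex because $W\mapsto\operatorname{tr}W^{1/t}$ is concave. Extending each $A$ by zero and applying the minimax theorem, we get

$$M_t(F)-\kappa\le\min_{W\in\mathcal W}\max_{f\in F_0}\langle f,Wf\rangle=\max_\nu\min_{W\in\mathcal W}\operatorname{tr}(K_\nu W),$$

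where $\nu$ ranges over the probability measures on $F_0$. Take a maximizing $\nu$, and let $A$ have eigenvalues $p_i$ on the corresponding eigenvectors of $K_\nu$. □

**Proof of Theorem 2.** Let $A\neq0$ be as in the definition of $M_t(F)$, with non-zero eigenvalues $p_i$ and orthonormal eigenfunctions $\varphi_i$. The density $w=\sum_ip_i\varphi_i^2/\operatorname{tr}A$ satisfies (3), so Theorem 1 gives

$$\mathbb E\|f-\hat f\|^2\le2\langle f,(I-A)^tf\rangle\qquad\text{for all }f. \tag{9}$$

For $A=0$, (9) holds with $\hat f=0$. The same argument applies to every copy $F'$, so $\operatorname{err}_t(F')^2\le2M_t(F')$.

We check that $M_t(F')\le M_t(F)$. Apply Lemma 1 to $F'$, and transport the resulting measure to a measure $\nu$ on $F$. This preserves the eigenvalues $\sigma_i$. Let $\psi_i$ be the corresponding orthonormal eigenvectors of $K_\nu$. For every $A$ in the definition of $M_t(F)$, Jensen's inequality gives

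$$\sup_{f\in F}\langle f,(I-A)^tf\rangle\ge\sum_i\sigma_i\langle\psi_i,(I-A)^t\psi_i\rangle\ge\sum_i\sigma_i\big(1-\langle\psi_i,A\psi_i\rangle\big)^t\ge M_t(F')-\kappa.$$

Letting $\kappa\to0$ completes the proof of the upper bound.

For the lower bound, apply Lemma 1 to $F$ itself. Choose an orthonormal basis of the closed span of $F$ consisting of eigenvectors of $K_\nu$. Passing to coordinates gives a copy $F'\subset\ell_2$ for which

$$\int f(i)^2\,d\nu(f)=\sigma_i,\qquad\int f(i)f(l)\,d\nu(f)=0\quad(l\ne i),$$

where zero eigenvalues are now included. A sampling density is a probability vector $\mathbf p$. Fix the sample and the randomness of a linear rule. If $i$ is unobserved, then $\hat f(i)$ is a linear combination of values $f(l)$ with $l\ne i$, and so $\int(f(i)-\hat f(i))^2\,d\nu\ge\sigma_i$. Averaging over the sample yields

$$\sup_{f\in F'}\mathbb E\|f-\hat f\|^2\ge\sum_i\sigma_i(1-p_i)^t\ge M_t(F)-\kappa.$$

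Since $\kappa$ is arbitrary, the theorem follows. □

**Proof of Theorem 3.** Given numbers $\sigma_i$ and $\lambda>0$ with $\sum_i\ln_+(\sigma_i/\lambda)\le t$, put $p_i=t^{-1}\ln_+(\sigma_i/\lambda)$. Then $\sum_ip_i\le1$ and

$$\sigma_i(1-p_i)^t\le\sigma_ie^{-tp_i}=\min(\sigma_i,\lambda). \tag{10}$$

In each application below, only finitely many $p_i$ are non-zero.

(i) Write $F=\{\sum_if_i\varphi_i:\sum_if_i^2/\sigma_i\le1\}$. Projecting onto the axes with $\sigma_i>\varepsilon^2$ and comparing volumes gives $2h_F(\varepsilon)\ge\sum_i\ln_+(\sigma_i/\varepsilon^2)$. Under either hypothesis we may therefore take $\lambda=\varepsilon^2$. By (10), every $f\in F$ satisfies $\sum_if_i^2(1-p_i)^t\le\varepsilon^2$. Now apply (9).

(ii) That entropy controls linear approximation under type 2 assumptions goes back to Gordon, König and Schütt [15]. We give a direct argument, which preserves the sample size $2h_F(\varepsilon)$.

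Take $\nu$ and $\sigma_i$ from Lemma 1. If $K_\nu=0$, then $M_t(F)\le\kappa$. Otherwise, choose $0<\lambda<\max_i\sigma_i$ with $\sum_i\ln_+(\sigma_i/\lambda)=t$, and put $D=\sum_i\min(\sigma_i,\lambda)$. Then $\lambda\le D$, and $M_t(F)\le D+\kappa$ by (10).

Let $G=\sum_f\sqrt{\nu(f)}\,Z_ff$, with independent standard Gaussians $Z_f$. This vector has covariance $K_\nu$, and $\mathbb E\|G\|_F^2\le T^2$. By Markov's inequality, it lies in $2TF$ with probability at least $3/4$. The set $2TF$ is covered by at most $e^{t/2}$ balls of radius $2T\varepsilon$.

For any center $z$ and any $\beta>0$, a Gaussian integration gives

$$\mathbb P(\|G-z\|\le2T\varepsilon)\le e^{2\beta T^2\varepsilon^2}\,\mathbb Ee^{-\beta\|G-z\|^2/2}\le e^{2\beta T^2\varepsilon^2}\prod_i(1+\beta\sigma_i)^{-1/2}.$$

Take $\beta=e^2/\lambda$. For $x\ge0$ we have

$$\tfrac12\ln(1+e^2x)\ge\tfrac12\ln_+x+\min(x,1).$$

This is clear for $x\ge1$, and follows from concavity for $x\le1$. The product above is therefore at most $e^{-t/2-D/\lambda}$. Summing over the balls, we obtain

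$$\frac34\le\exp\Big(\frac{2e^2T^2\varepsilon^2-D}{\lambda}\Big).$$

Since $\lambda\le D$, this gives $D\le2e^2T^2\varepsilon^2+D\ln(4/3)$, and hence $D\le21T^2\varepsilon^2$. Letting $\kappa\to0$ and using Theorem 2, we get $\operatorname{err}_t(F)^2\le42T^2\varepsilon^2$.

(iii) Let $\sigma_i$ and $\varphi_i$ be the eigenvalues and eigenfunctions of the covariance of $f$. If $\varepsilon^2\ge\sum_i\sigma_i$, take $\hat f=0$. Otherwise, Kolmogorov's formula [16] states that $h=\frac12\sum_i\ln_+(\sigma_i/\lambda)$, where $\lambda$ solves $\sum_i\min(\sigma_i,\lambda)=\varepsilon^2$. Average (9) over $f$ and apply (10). □

**Proof of Proposition 2.** Let $\mu$ be the counting measure on $n\ge2$ points. Every density gives some point a probability of at most $1/n$. If that point is unobserved, then its indicator cannot be distinguished from the negative of its indicator. Hence, on any class containing all the signed unit vectors, the worst mean square error of every rule is at least $(1-1/n)^t$.

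(i) Let $F$ be the Euclidean unit ball, for which $h_F(\varepsilon)\le n\ln(3/\varepsilon)$ when $\varepsilon\le1$. The inequality $(1-1/n)^t\le C^2\varepsilon^2$ forces $t\ge2(n-1)\ln(1/(C\varepsilon))$. Take $n$ with $2(n-1)/n>c$, and then take $\varepsilon$ small.

(ii) Let $F$ be the unit ball of $\ell_1^n$. It is of type 2 with constant $T=\sqrt n$, since $\|\cdot\|_2\le\|\cdot\|_1\le\sqrt n\|\cdot\|_2$. Round each coordinate toward zero to a multiple of $1/n$. This moves a point of $F$ by at most $\varepsilon=1/\sqrt n$, and there are at most $2^n\binom{2n}{n}\le8^n$ possible results. Thus $t=5n$ satisfies $t\ge2h_F(\varepsilon)$, while

$$(1-1/n)^{5n}\ge2^{-10}=(T\varepsilon/32)^2.$$

□

**Proof of Theorem 4.** Put $\eta=2\alpha/(1+\alpha)$ and $c=\eta(1-\delta)$. Then $\gamma=c(2-\eta)\le1-\delta$ and $2c=(1+\alpha)\gamma$. For $0<u<p_1$, define

$$\pi(u)=\beta(1-\gamma u)^{(t-1)/2},\qquad\beta=\frac{\gamma(t+1)}2.$$

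The same formula defines a probability density on $(0,1/\gamma)$, and $\beta\le t$. Hence

$$\int_0^{p_i}\pi(u)\,du\le\min(1,tp_i). \tag{11}$$

We change the sorted rule in two ways. A point $x$ now receives its level from the sub-probability density

$$\rho_u(x)=(1-\delta)k_u(x,x)+\delta\pi(u),\qquad0<u<p_1,$$

and a step replaces $g$ by

$$g+c\,\big(Y-g(X)\big)\frac{k_u(X,\cdot)}{\rho_u(X)}.$$

The level has density $q(u)=(1-\delta)d(u)+\delta\pi(u)\ge\gamma$. Given the level $u$, the law of $(X,\xi)$ is its original law weighted by $\rho_u(X)/q(u)$.

Condition on the levels, and consider a step of level $u$. Write $q=q(u)$ and $\omega(x)=(1-\delta)k_u(x,x)/\rho_u(x)\in[0,1)$. For a fixed residual $r$, the mean of $\|r'\|^2$ is

$$\|r\|^2-\frac{2c}q\,\mathbb E\big[(r(X)+\xi)(P_ur)(X)\big]+\frac{c\eta}q\,\mathbb E\big[\omega(X)(r(X)+\xi)^2\big],$$

where the expectations refer to the original law. The first expectation equals $\|P_ur\|^2$. For the second, the Cauchy–Schwarz inequality gives

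$$\omega\,(r+\xi)^2\le r^2+\frac\omega{1-\omega}\,\xi^2=r^2+\frac{(1-\delta)k_u(X,X)}{\delta\pi(u)}\,\xi^2.$$

Identity (5) still holds. In place of (6) we therefore obtain

$$y'\le\Big(1-\frac\gamma q\Big)y+(1+\alpha)\frac\gamma q\|(I-P_u)f\|^2+\zeta(u),\qquad\zeta(u)=\frac{c^2}{\delta\pi(u)q(u)}\sum_{i:\,p_i>u}v_i.$$

Let $B=\prod_j(I-\gamma P_{L_j}/q(L_j))$. The first identity in (7) holds with $\gamma/q$ in place of $1/d$. By induction,

$$\mathbb E\big[\|f-\hat f\|^2\mid\text{levels}\big]\le(1+\alpha)\langle f,Bf\rangle+\sum_j\zeta(L_j)\prod_{l:\,L_l<L_j}\Big(1-\frac\gamma{q(L_l)}\Big),$$

where only retained points are counted.

As before, $\mathbb E\langle f,Bf\rangle=\langle f,(I-\gamma A)^tf\rangle$. Given $L_j=u$, each of the other $t-1$ points contributes to the last product an independent factor with mean $1-\gamma u$. Since $(1-\gamma u)^{t-1}=\pi(u)^2/\beta^2$, the expectation of the sum is

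$$t\int_0^{p_1}q(u)\zeta(u)(1-\gamma u)^{t-1}\,du=\frac{tc^2}{\delta\beta^2}\sum_iv_i\int_0^{p_i}\pi(u)\,du.$$

Finally, $c/\beta=(1+\alpha)/(t+1)$, and (11) completes the proof. □

For Theorem 5, let $\mathbf X$ be the $t\times n$ matrix with rows $X_j^{\mathsf T}$, and let $\Gamma=\mathbf X^{\mathsf T}\mathbf X$. The next lemma compares Bayes risks. Pathak, Wainwright and Xiao [17] showed that expectations of this form govern minimax rates under random design. We bound them by the matrix Laplace transform method of [18].

**Lemma 2.** *For every positive definite matrix $Q$,*

$$\mathbb E\operatorname{tr}(Q^{-1}+\Gamma)^{-1}\le\sum_i\mathbb E\,\frac{Q_{ii}}{1+N_iQ_{ii}}.$$

**Proof of Lemma 2.** We use two known facts on symmetric matrices, both stated in [18]. The first is the Golden–Thompson inequality $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$. The second, a consequence of Lieb's concavity theorem, is that

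$$\mathbb E\operatorname{tr}e^{H+V}\le\operatorname{tr}\exp(H+\ln\mathbb Ee^V)$$

for a fixed $H$ and a bounded random $V$.

Let $z>0$. Since $0\preceq XX^{\mathsf T}\preceq I$, convexity of the exponential gives

$$\mathbb Ee^{-zXX^{\mathsf T}}\preceq D_z:=I-(1-e^{-z})\operatorname{diag}(p_1,\ldots,p_n).$$

Note that $D_z^t=\operatorname{diag}(\mathbb Ee^{-zN_i})$. Apply the second fact to each of the $t$ observations in turn. Then use the monotonicity of the matrix logarithm and of the trace exponential, and finally the first fact:

$$\mathbb E\operatorname{tr}e^{-z(Q^{-1}+\Gamma)}\le\operatorname{tr}\exp(-zQ^{-1}+t\ln D_z)\le\sum_i\big(e^{-zQ^{-1}}\big)_{ii}\,\mathbb Ee^{-zN_i}.$$

Integrating over $z\in(0,\infty)$, we get

$$\mathbb E\operatorname{tr}(Q^{-1}+\Gamma)^{-1}\le\sum_i\mathbb E\big[\big((Q^{-1}+N_iI)^{-1}\big)_{ii}\big].$$

The function $x\mapsto x/(1+N_ix)$ is concave on $(0,\infty)$. The lemma follows from Jensen's inequality, applied to the spectral measure of $Q$ at the $i$-th unit vector. □

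**Proof of Theorem 5.** Consider estimators $\hat\theta=R\,(Y_1,\ldots,Y_t)^{\mathsf T}$, where $R$ is a square-integrable $n\times t$ matrix function of $\mathbf X$. The risk of such an estimator is at most $\langle\theta,B(R)\theta\rangle+s^2v(R)$, where

$$B(R)=\mathbb E\,(I-R\mathbf X)^{\mathsf T}(I-R\mathbf X),\qquad v(R)=\mathbb E\operatorname{tr}RR^{\mathsf T}.$$

Let $\mathcal C$ be the set of pairs $(B,v)$ with $B\succeq B(R)$ and $v\ge v(R)$ for some $R$. The maps $R\mapsto\langle\theta,B(R)\theta\rangle$ and $R\mapsto v(R)$ are convex and continuous, hence weakly lower semicontinuous. Thus $\mathcal C$ is convex. It is also closed, because a sequence of functions $R$ with bounded $v(R)$ has a weakly convergent subsequence.

We must show that $\mathcal C$ contains the pair

$$B_0=\operatorname{diag}\big(\mathbb E(1-N_ic_i(N_i))^2\big),\qquad v_0=\sum_i\mathbb E\,N_ic_i(N_i)^2.$$

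Suppose that it does not. By strict separation, there are a symmetric $Q$ and a real $a$ with

$$\inf_{(B,v)\in\mathcal C}\big(\operatorname{tr}QB+av\big)>\operatorname{tr}QB_0+av_0. \tag{12}$$

Since $\mathcal C$ is closed upward, $Q\succeq0$ and $a\ge0$. Replacing $(Q,a)$ by $(Q+\kappa I,a+\kappa)$ does not decrease the left-hand side, and so preserves (12) for small $\kappa>0$. After rescaling, we may thus assume that $Q$ is positive definite and $a=1$.

Take $R=(Q^{-1}+\Gamma)^{-1}\mathbf X^{\mathsf T}$. Then $I-R\mathbf X=(Q^{-1}+\Gamma)^{-1}Q^{-1}$, and hence

$$\operatorname{tr}QB(R)+v(R)=\mathbb E\operatorname{tr}(Q^{-1}+\Gamma)^{-1}.$$

For $x>0$ and $N\ge0$, the minimum of $x(1-Nc)^2+Nc^2$ over $c\in\mathbb R$ is $x/(1+Nx)$. Lemma 2 therefore gives

$$\operatorname{tr}QB(R)+v(R)\le\operatorname{tr}QB_0+v_0,$$

which contradicts (12). For the last assertion of the theorem, take $c_i(N)=1/N$ for $N\ge1$. □
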